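# Patch and Decode: A Short Proof That High-Accuracy Learning Requires Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Bun, Feldman, Smith and Talwar showed that, on natural next-symbol prediction and cluster labeling tasks, every near-optimal learner stores $\Omega(nd)$ irrelevant bits about its $n$ training examples of dimension $d$. We give a short, elementary proof for both tasks. A near-optimal model gains little from being patched with a lookup table of its rare training examples. It therefore already imitates the table, and the examples can be decoded from it with a few extra bits. The proof needs no communication game, no data processing inequality beyond the ordinary one, and no analysis of the optimal learner. For both tasks it shows that whole examples are memorized.

## 1 Introduction

Trained models sometimes reproduce their training data verbatim, including details that have no bearing on prediction [C+21]. Brown, Bun, Feldman, Smith and Talwar [BBFST21] proved that this can be unavoidable, whatever the training algorithm. This paper gives a simpler proof of their theorem.

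**Problem setting.** A *task* is a known distribution $q$ over problem instances $P$, each of which is a distribution over labeled examples. A learner $A$ receives $X\sim P^{\otimes n}$ and outputs a model $M=A(X)$. Its error is the probability that $M$ mislabels a fresh example from $P$, averaged over everything, including $P\sim q$. The learner is *$\epsilon$-suboptimal* if no learner's error is smaller by more than $\epsilon$. Memorization is measured by $I(X;M\mid P)$, the information that the model gives about the sample to someone who already knows $P$.

Information is measured in bits, and $h$ is the binary entropy function.

### 1.1 Our Contributions

We prove Theorems 1.1 and 1.2 of [BBFST21] for the same two tasks. In both, an example consists of at most $d$ bits and the name of a subpopulation.

**Theorem 1.1** (Informal; see Corollaries 3.1 and 4.1). *For all $n$ and $d$ there is a natural task on which every $\epsilon$-suboptimal learner, for a small constant $\epsilon$, satisfies*
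$$I(X;M\mid P)=\Omega(nd).$$
*Moreover, the sample has a subset $X_S$ of expected size $\Omega(n)$ with $H(X_S\mid P)=\Omega(nd)$ such that, as $\epsilon\to0$ and $d\to\infty$,*
$$I(X_S;M\mid P)=(1-o(1))\,H(X_S\mid P).$$

For next-symbol prediction we obtain the original bound without its additive loss of $n\log N$, where $N$ is the number of subpopulations. For cluster labeling we obtain the optimal leading constant, which was conjectured in [BBFST21] and first proved by Xu [Xu26].

The proofs also cover non-uniform mixtures. There the statements in [BBFST21] need a correction, which we make in Section 2 and justify in Appendix A.1.

### 1.2 Techniques: Singletons, Patching, and Decoding

As in [Fel20, BBFST21], we study the *singletons*, the examples that are alone in their subpopulation. Each proof has two steps.

**Patching.** We compare the learner with a copy of itself that overrides the model wherever a stored singleton suggests an answer. The copy gains at most $\epsilon$, so the model rarely disagrees with these suggestions. Performance on all other subpopulations cancels in the comparison, up to rare false alarms, and never has to be computed.

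**Decoding.** A model that agrees with the suggestions nearly determines the singletons. For sequences, we regenerate each singleton bit by bit, given the positions of the model's mistakes. For clusters, one application of Cauchy–Schwarz shows that the model confines a singleton to a short list.

### 1.3 Related Concepts and Earlier Proofs

**Information complexity.** The original proof reduces learning to a family of communication games, one for each possible number of singletons, with two correction terms. For sequences it then uses a direct sum and an Augmented Index argument. For clusters it uses Littlewood's binomial tail estimate, a baseline learner analyzed by the small-set expansion theorem, a strong data processing inequality (SDPI), and a lemma transferring bounds between games of different sizes.

We keep the tasks, the entropy accounting (2) below, and the view of a test example as a noisy copy of a singleton. Our sequence decoder is the Augmented Index argument recast as Shannon's coding of prediction errors [Sha51] and applied to all singletons at once. The other ingredients are not needed.

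**Strong data processing.** Feldman, Kornowski and Lyu [FKL25] derive memorization bounds from a pair of SDPIs and extend them to mixtures. Their method also gives trade-offs for several examples per cluster, which we do not address.

**The sharp constant.** Xu [Xu26] settles the conjecture for the nearest-of-$k$ game and also treats population learning. The idea of using Hellinger affinity to bound how many records a small decision region can serve comes from that paper. Xu bounds the information of mixtures of records, passes to a maximal separated set, covers by affinity balls, and caps the success of each record. We replace the first three steps by a second-moment computation in the style of the Johnson bound [Joh62], and patching makes the fourth unnecessary.

**Label memorization.** Patching is in the spirit of Feldman's bound on the cost of not fitting singletons [Fel20]. For clusters, our patch is the likelihood-ratio threshold decoder of channel coding [Sha57].

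### 1.4 Organization of This Paper

Section 2 gives the common framework. Sections 3 and 4 treat the two tasks independently, and Section 3 alone proves Theorem 1.1. Appendix A concerns only the comparison with the general-mixture statements of [BBFST21].

## 2 Subpopulations and Singletons

An instance $P=(D,C)$ consists of mixture weights $D$ on $[N]$ and component distributions $C_1,\dots,C_N$. The components are i.i.d. and independent of $D$, whose law is arbitrary. Let $J_1,\dots,J_n$ be the subpopulations of the training examples and $J_0$ that of the test example. In both tasks $J_1,\dots,J_n$ can be read from $X$. Put
$$w_j=\Pr[J_0=j\mid J_1,\dots,J_n].$$

Fix $\tau>0$. Let $S$ be the set of subpopulations $j$ that occur exactly once in $X$ and have $w_j\ge\tau$. Let $k=\mathbb E|S|$, which we assume positive. For $j\in S$, let $X_j$ be the bit string of the one example from $j$, and let $X_S=\{(j,X_j):j\in S\}$.

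**Example 2.1** (Uniform). In the *uniform setting*, $N=n$, the weights are equal, and $\tau=1/n$. Then $S$ contains every singleton, and $\tau k=k/n=(1-1/n)^{n-1}\ge 1/e$. ∎

The analysis in [BBFST21] takes $w_j$ to equal a constant $\tau_1$ for every singleton. When that holds, we choose $\tau=\tau_1$, and $k$ is their $\mu_1n$. Our definition of $S$ also handles the priors for which it fails.

### 2.1 Blueprint for the Lower Bounds

We may treat $M$ as a deterministic function. Appending its prediction-time coins to its description changes neither its error nor its information about the data.

Generate the test example by drawing a fresh example $T_j\sim C_j$ for every $j$ and selecting $T_{J_0}$. Given $J_1,\dots,J_n$, the index $J_0$ is independent of $(X,M,T_1,\dots,T_N)$. So for any bounded functions $g_j$,
$$\mathbb E\,g_{J_0}(X,M,T_{J_0})=\mathbb E\sum_j w_j\,g_j(X,M,T_j).\tag{1}$$
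Since the components are independent, for $j\in S$ the law of $T_j$ given $(X,M)$ depends only on $X_j$.

Let $\Sigma$ consist of $S$ and the lengths of the strings $X_j$, $j\in S$. Since $X$ determines $X_S$, and $X_S$ determines $\Sigma$,
$$I(X;M\mid P)\ge I(X_S;M\mid P)\ge I(X_S;M\mid P,\Sigma)\ge H(X_S\mid P,\Sigma)-H(X_S\mid M,\Sigma).\tag{2}$$
The first entropy can be read off from the task. It remains to show that the second is small.

## 3 Next-Symbol Prediction

### 3.1 Task Description and Main Result

**Definition 3.1** ([BBFST21]). Fix $\delta\in[0,1)$. Subpopulation $j$ has a uniformly random reference string $c_j\in\{0,1\}^d$. To draw an example, choose $\ell\in[d]$ uniformly, take the first $\ell$ bits of $c_j$, and flip each independently with probability $\delta/2$. The last bit is the label. The features are $j$ and the preceding $\ell-1$ bits. ∎

Write $\theta=(1-\delta)^2$.

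**Corollary 3.1.** *In the uniform setting with fixed $\delta\in(0,1)$, we have $H(X_S\mid P)=\Omega(nd)$, and every $\epsilon$-suboptimal learner satisfies the following.*

1. *If $\epsilon\le\delta\theta/(8e)$, then $I(X;M\mid P)\ge\frac{h(\delta/2)-h(\delta/4)}{2e}\,nd$ for all $n$ and $d$.*
2. *If $\epsilon\to0$ and $d\to\infty$, then $I(X_S;M\mid P)=(1-o(1))H(X_S\mid P)$.*

This follows from a bound for arbitrary mixtures.

**Theorem 3.2.** *Let $t=k(d+1)/2$ and $\gamma=\min\{\frac12,\frac{2\epsilon}{\tau k\theta}\}$. Then $H(X_S\mid P)\ge t\,h(\delta/2)$, and every $\epsilon$-suboptimal learner satisfies*
$$I(X;M\mid P)\ge I(X_S;M\mid P)\ge t\,\bigl(h(\delta/2)-h(\gamma)\bigr).$$

### 3.2 Error Analysis

Let $L_j$ be the length of $X_j$, label included, so that $\mathbb E\sum_{j\in S}L_j=t$. Let $W\in\{0,1\}^d$ be independent of everything else, with i.i.d. bits of mean $(1-\theta)/2$. This is the noise produced by two rounds of flips at rate $\delta/2$.

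Fix $j\in S$. Because $c_j$ is uniform, its first $L_j$ bits are distributed, given $(X,M)$, as $X_j$ after one round of flips. So a fresh example from $j$ of length $\ell\le L_j$ is distributed as the first $\ell$ bits of $X_j\oplus W$. Define the *mistake bits*
$$F_{j,\ell}=M\bigl(j,(X_j\oplus W)_{<\ell}\bigr)\oplus X_j(\ell),\qquad j\in S,\ \ \ell\le L_j,$$
and let $|F|$ be their sum.

**Lemma 3.3.** $\mathbb E|F|\le \epsilon d/(\tau\theta)$.

*Proof.* Patch $M$ so that it answers $X_j(\ell)$ on every example of length $\ell\le L_j$ from a subpopulation $j\in S$, and change nothing else. On such an example the true label is $X_j(\ell)\oplus W(\ell)$, and $W(\ell)$ is independent of $(X,M,F_{j,\ell})$.

If $F_{j,\ell}=0$, the two models agree. If $F_{j,\ell}=1$, the patch lowers the error probability from $(1+\theta)/2$ to $(1-\theta)/2$. The total gain is at most $\epsilon$, so (1) gives
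$$\epsilon\ge\mathbb E\sum_{j\in S}\frac{w_j}{d}\sum_{\ell\le L_j}\theta F_{j,\ell}\ge\frac{\tau\theta}{d}\,\mathbb E|F|.\qquad\square$$

### 3.3 Completing the Proof

*Proof of Theorem 3.2.* Given $(P,\Sigma)$, the bits of the singletons are independent, each with entropy $h(\delta/2)$. Hence $H(X_S\mid P)\ge H(X_S\mid P,\Sigma)=t\,h(\delta/2)$.

Given $(M,\Sigma,W,F)$, we recover each singleton from left to right:
$$X_j(\ell)=M\bigl(j,(X_j\oplus W)_{<\ell}\bigr)\oplus F_{j,\ell}.$$
Therefore
$$H(X_S\mid M,\Sigma)=H(X_S\mid M,\Sigma,W)\le H(F\mid\Sigma)\le t\,h\!\left(\frac{\mathbb E|F|}{t}\right)\le t\,h(\gamma).$$
The second inequality is subadditivity of entropy followed by concavity of $h$, since $F$ has $t$ bits on average. The third is Lemma 3.3. Now apply (2). $\square$

*Proof of Corollary 3.1.* Example 2.1 gives $t\ge nd/(2e)$ and $\gamma\le2e\epsilon/\theta$. This proves the entropy bound and part 1. For part 2, note that $\gamma\to0$ and $H(X_S\mid P)\le t\,h(\delta/2)+H(\Sigma)$, where $H(\Sigma)\le n+n\log_2 d=o(nd)$. $\square$

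## 4 Hypercube Cluster Labeling

### 4.1 Task Description and Main Result

**Definition 4.1** ([BBFST21]). Subpopulation $j$ fixes each of $d$ coordinates independently with probability $\rho$, to a uniformly random sign. An example is a uniform point of $\{\pm1\}^d$ with those fixed values. Its label is $j$. ∎

**Corollary 4.1.** *In the uniform setting, let $n\to\infty$, $d\ge n^{0.1}$, and $\rho^2d=2\ln(ak)-\ln\ln n$ for a constant $a>1$. Then $H(X_S\mid P)=\Omega(nd)$, and every $\epsilon$-suboptimal learner satisfies*
$$I(X;M\mid P)\ge I(X_S;M\mid P)\ge(1-2e\epsilon-o(1))\,H(X_S\mid P).$$

For $\epsilon\le0.1$, the range considered in [BBFST21], the factor is at least $0.45-o(1)$. Again there is a bound for arbitrary mixtures.

**Theorem 4.2.** *Let $k\to\infty$, $d\ge\ln^2k$, and $\rho^2d=2\ln k+o(\sqrt{\ln k})$. Then $H(X_S\mid P)\ge(1-\rho)kd$, and every $\epsilon$-suboptimal learner satisfies*
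$$I(X;M\mid P)\ge I(X_S;M\mid P)\ge\left(1-\frac{2(\epsilon+1/\ln k)}{\tau k}-o(1)\right)kd.$$
*The $o(1)$ term does not depend on the learner or on $\epsilon$.*

We use two textbook facts. First, a standardized $\mathrm{Bin}(d,p)$ variable tends in distribution to a standard normal as $d\to\infty$ and $p\to\frac12$. Second, for $r\le\frac12$ a Hamming ball of radius $rd$ has at most $2^{h(r)d}$ points.

### 4.2 Error Analysis

Let $u$ be the uniform measure on $\{\pm1\}^d$, and let $Z_j$ be the feature vector of $T_j$. A single example is uniform and independent of which coordinates are fixed. So for $j\in S$, given $(X,M)$, the point $Z_j$ has density $f_{X_j}$ with respect to $u$, where
$$f_x(z)=\prod_{i=1}^d(1+\rho x_iz_i).$$

Fix $\eta\in(0,\frac1{10}]$; it will tend to zero at the end. Define the neighborhood
$$B(x)=\{z:\ k\ln k\le f_x(z)\le k^{1+\eta}\}.$$
It has two properties:
$$u(B(x))\le\frac1{k\ln k},\qquad\qquad \beta:=\Pr_{Z\sim f_x}[Z\in B(x)]\to\frac12.\tag{3}$$
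The first is Markov's inequality. For the second, $\ln f_x(Z)$ is an affine function of the number of agreements between $x$ and $Z$, which is $\mathrm{Bin}(d,\frac{1+\rho}2)$ for every $x$. Its mean is $d(\rho^2/2+O(\rho^4))=\ln k+o(\sqrt{\ln k})$, and its variance is $(2+o(1))\ln k$. After standardization, the two endpoints defining $B(x)$ tend to $0$ and $+\infty$.

Call $j\in S$ a *miss* if $Z_j\in B(X_j)$ but $M(Z_j)\ne j$. Let $m\le k$ be the expected number of misses.

**Lemma 4.3.** $\tau m\le\epsilon+1/\ln k$.

*Proof.* Patch $M$ so that on input $z$ it answers the first $j\in S$ with $z\in B(X_j)$, if there is one. A *false alarm* occurs when the test point lies in $B(X_j)$ for some $j\in S\setminus\{J_0\}$. Given $J_0,\dots,J_n$, the test point is uniform and independent of each such $X_j$. By (3) and a union bound, a false alarm has probability at most $1/\ln k$.

Without a false alarm, the patch keeps every correct answer and repairs every miss. With or without one,
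$$\mathbf 1\{\text{patched model right}\}-\mathbf 1\{M\text{ right}\}\ \ge\ \mathbf 1\{J_0\text{ is a miss}\}-\mathbf 1\{\text{false alarm}\},$$
because $M$ is wrong on a miss. Taking expectations and using (1) gives $\epsilon\ge\tau m-1/\ln k$. $\square$

### 4.3 Decoding the Singletons

For a region $R\subseteq\{\pm1\}^d$, define the list
$$\Lambda(R)=\Bigl\{x:\ \Pr_{Z\sim f_x}[Z\in R\cap B(x)]\ge\eta\Bigr\}.$$

**Lemma 4.4.** *For all large $k$, if $u(R)\le k^{\eta-1}$ then $|\Lambda(R)|\le k\,2^{h(3\eta)d}$.*

*Proof.* Assume that $\Lambda=\Lambda(R)$ is nonempty, and let $g$ be the average of $\sqrt{f_x}$ over $x\in\Lambda$. On $B(x)$ we have $f_x\le k^{(1+\eta)/2}\sqrt{f_x}$. Averaging over $\Lambda$ and applying Cauchy–Schwarz,
$$\eta\le k^{(1+\eta)/2}\,\mathbb E_u[\mathbf 1_R\,g]\le k^{\eta}\sqrt{\mathbb E_u\,g^2}.$$

If $x$ and $y$ differ in $\Delta$ coordinates, then multiplying over coordinates gives $\mathbb E_u\sqrt{f_xf_y}=(1-\rho^2)^{\Delta/2}$. This is always at most $1$, and it is at most $e^{-3\eta\rho^2d/2}=k^{-3\eta+o(1)}$ when $\Delta>3\eta d$. Each $x$ has at most $2^{h(3\eta)d}$ points within distance $3\eta d$. Averaging over $x,y\in\Lambda$,
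$$\eta^2k^{-2\eta}\le\mathbb E_u\,g^2\le\frac{2^{h(3\eta)d}}{|\Lambda|}+k^{-3\eta+o(1)}.$$
For large $k$, the fraction must therefore be at least $1/k$. $\square$

**Lemma 4.5.** $H(X_S\mid M,S)\le\bigl(2m/k+h(3\eta)+5\eta+o(1)\bigr)\,kd$.

*Proof.* Let $R_j=\{z:M(z)=j\}$. Call $j\in S$ *good* if $u(R_j)\le k^{\eta-1}$ and $X_j\in\Lambda(R_j)$.

The regions are disjoint, so at most $k^{1-\eta}$ indices fail the first condition. An index that fails the second is a miss with probability at least $\beta-\eta$, given $(X,M)$. So on average at most $m/(\beta-\eta)$ indices fail the second.

Given $(M,S)$, describe each $X_j$ by a flag bit, followed by its position in $\Lambda(R_j)$ if $j$ is good and by all $d$ bits otherwise. Entropy is at most the expected length of this prefix code, so
$$H(X_S\mid M,S)\le k\bigl(2+\log_2k+h(3\eta)d\bigr)+\Bigl(k^{1-\eta}+\frac m{\beta-\eta}\Bigr)d.$$
To finish, use $\log_2 k=o(d)$, $m\le k$, and $1/(\beta-\eta)\le2+5\eta+o(1)$. $\square$

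### 4.4 Completing the Proof

*Proof of Theorem 4.2.* Here $\Sigma$ is just $S$. Given $(P,S)$, the unfixed bits of the singletons are independent and uniform. So $H(X_S\mid P)\ge H(X_S\mid P,S)=(1-\rho)kd$, where $\rho\to0$. Substituting Lemmas 4.3 and 4.5 into (2) gives the claimed bound with an extra loss of $(h(3\eta)+5\eta)kd$. Since $\eta>0$ is arbitrary, the theorem follows. $\square$

*Proof of Corollary 4.1.* We have $\tau k=k/n\ge1/e$ and $H(X_S\mid P)\le kd+H(S)\le kd+n=(1+o(1))kd$. Apply Theorem 4.2. $\square$

**Remark 1.** The lemmas hold unchanged when the sample has exactly one example from each of $k$ equally likely subpopulations, so that $S=[k]$ and $\tau=1/k$. They give $I(X;M)\ge(1-2\epsilon-o(1))kd$. This is Xu's resolution of Conjecture 4.1 of [BBFST21].

## Appendix A: Additional Technical Details

The general-mixture results of [BBFST21], their Theorems 3.2 and 4.2, obtain $D$ by normalizing $N$ independent draws from a list $\pi$. They are stated in terms of $\mu_1n$, the expected number of singletons, and $\tau_1\mu_1n$, the probability that the test example comes from a singleton's subpopulation. Their proofs use the identity
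$$w_j=\tau_1\quad\text{for every singleton $j$ of every sample},\tag{$*$}$$
quoted from [Fel20].

### A.1 The Weight of a Singleton

Under $(*)$, our Theorem 3.2 is theirs without the term $-n\log N$. The identity holds for equal weights, but in general $w_j$ depends on the whole sample. Assylbekov and Takhanov [AT26] correct Feldman's bound on this point. The following example shows that the condition $w_j\ge\tau$ cannot be replaced by an average.

Consider next-symbol prediction with fixed $\delta\in(0,1)$ and $N=d=n\to\infty$. Fix a large integer $b$ and put $\phi=e^{-2b/3}$. Let $\pi$ have $b$ heavy entries equal to $n/\phi$ and $n-b$ light entries equal to $1$. The number $G$ of heavy subpopulations is asymptotically Poisson with mean $b$.

- If $G=0$, the mixture is uniform. Hence $\tau_1\mu_1n\ge e^{-b-1}-o(1)$.
- If $G\ge1$, each light weight is at most $\phi/n$. If also $G\le2b$, each is at least $\phi/((2b+1)n)$. Hence $\mu_1=\Omega(\phi/b)$.

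Let the learner store the $d$ Bayes-optimal predictions (coordinatewise majorities) for each observed subpopulation, except that it omits the singletons when it observes fewer than $n/10$ subpopulations. Up to probability $o(1)$, the exception occurs exactly when $G\ge1$.

This learner has $\epsilon\le\phi^2+o(1)$, and its model has expected length at most $(e^{-b}+\phi^2+o(1))nd$. For large $b$, both $\epsilon/(\tau_1\mu_1n)$ and $I(X;M\mid P)/(\mu_1nd)$ are therefore arbitrarily small. So the bound written with $\tau_1$ and $\mu_1$ is false for this prior.

### A.2 Singletons of Very Small Total Weight

Theorem 4.2 of [BBFST21] has a term $2k^{-\alpha}$ where ours has $1/\ln k$. This matters only when $\tau k\to0$. A more cautious patch covers that case too.

**Proposition A.1.** *Let $D$ be generated from a list $\pi$, assume $(*)$, and put $\tau=\tau_1$, $K=|S|$ and $\alpha=1/500$. For $n$, $d$ and $\rho$ as in Corollary 4.1, every $\epsilon$-suboptimal learner satisfies*
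$$I(X;M\mid P)\ge(1-2r-o(1))\,kd-d\,\mathbb E|K-k|,\qquad r=\frac{\epsilon+2k^{-\alpha}}{\tau k}.$$

The original asserts, for some constant $c_a$, the coefficient $(1-c_a-r-o(1))/(2\ln2+o(1))$, with larger subtracted terms. The proposition implies this for every fixed $c_a>\frac12$. It also gives $c_a=\frac12$, apart from the rate of the $o(1)$ term, which we have not tracked.

*Proof.* Splitting $\tau k=\sum_j\mathbb E[D_j\cdot nD_j(1-D_j)^{n-1}]$ at $D_j=3\ln n/n$ gives $\tau k\le(3k\ln n+1)/n$ for large $n$. If $k<n^{0.6}$, then $r>1$ and there is nothing to prove. So assume $k\ge n^{0.6}$, in which case Lemma 4.5 applies.

Say that a subpopulation observed at least twice *claims* $z$ if its first two examples $x,x'$ satisfy $\langle z,x+x'\rangle\ge1.9\rho d$.

- For a fresh point of the same subpopulation, this inner product is a sum of $d$ independent terms in $[-2,2]$, each of mean $2\rho$. By Hoeffding's inequality, the claim fails with probability at most $e^{-\rho^2d/800}\le k^{-\alpha}$.
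- For a fresh point of another subpopulation, Markov's inequality applied to $e^{\rho\langle z,x+x'\rangle}$ bounds the probability of a claim by $(1+(1+\rho)\sinh^2\rho)^d\,e^{-1.9\rho^2d}=k^{-1.8+o(1)}=o(1/n)$.

Patch as in Lemma 4.3, but use only the first $\lceil k\rceil$ members of $S$, and leave claimed points unchanged. We bound the change in accuracy in three cases.

*If $J_0$ was observed at least twice,* the patch loses at most $k^{-\alpha}$ in total.

*If $J_0$ was not observed,* the test point is uniform and independent of $(X,M,J_0)$. So this case contributes at most the largest unobserved weight $w_i$ to the accuracy of $M$. The patch does nothing unless there is a singleton $j$, and then $w_i\le w_j=\tau\le1/k$. Indeed, the likelihood of $J_1,\dots,J_n$ is $D_jQ$, where $Q$ involves neither $D_i$ nor $D_j$, and exchangeability gives
$$\mathbb E[(D_j-D_i)D_jQ]=\tfrac12\,\mathbb E[(D_j-D_i)^2Q]\ge0.$$
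The loss is thus at most $1/k$.

*If $J_0\in S$,* which has probability $\tau k$, a claim or a false alarm has conditional probability $o(1)$. As in Lemma 4.3, the gain is at least $\tau\bigl(m-\mathbb E(K-k)_+\bigr)-o(\tau k)$.

The net gain is at most $\epsilon$, so $m\le rk+\frac12\mathbb E|K-k|+o(k)$. Use this in place of Lemma 4.3 in Section 4.4. $\square$
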